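# A Short Proof That Cross-Entropy Induces Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to show that cross-entropy, under a low-dimensional bottleneck, prefers a particular linear subspace of features? Lee (2026) proved that bounded-logit cross-entropy is uniformly comparable to low-rank approximation of a whitened feature-to-logit operator, and deduced that its minimizers approximately retain the leading singular subspace. In this paper, we give a shorter, self-contained proof with the same hypotheses and the same optimal constants. The comparison follows from the monotonicity of one scalar function and one completed square. The completed square also gives basis invariance. A single identity with nonnegative terms then gives the optimal bottleneck, its uniqueness, and its stability. The stability bound holds for teachers outside the dictionary, and its distortion factor is bounded independently of the vocabulary size.

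## 1. Introduction

A predictor that passes $m$ features through $k$ linear coordinates must choose which directions to keep. For squared loss, reduced-rank regression and the Eckart–Young theorem describe that choice [1, 2]. Lee [3] showed that the same description applies to next-token cross-entropy, up to a distortion determined by the size of the logits. The main theorem of that paper bounds the excess risk above and below by a Frobenius approximation error for the operator

$$T=C\Sigma^{1/2},$$

where $C$ holds the least-squares coefficients of the teacher logits and $\Sigma$ is the feature second moment.

The original proof rewrites the excess risk as a Kullback–Leibler divergence, then as a Bregman divergence, and then as an integral of Hessians. A Hilbert-space decomposition and a trace calculation follow. The optimal subspace, its invariance, and its stability each receive a further argument. Other recent softmax comparisons [4–6] have different constants and do not give the theorem at full strength. Which of these intermediate constructions does the result need?

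We prove the main theorem in two steps, working directly with the loss.

1. **Subtract a parabola.** Along the segment from teacher logits to student logits, the loss starts with zero slope. Subtracting a parabola with the smallest possible curvature leaves a nondecreasing function. Subtracting one with the largest leaves a nonincreasing function.
2. **Complete the square.** In whitened features $\widetilde\phi$, one expansion of the mean squared logit error produces both the residual and the Frobenius term. It also shows that $T=\mathbb E[\eta_*\widetilde\phi^\top]$, where $\eta_*$ denotes the teacher logits. Basis invariance is immediate from this formula.

For the spectral conclusions, we write the excess Frobenius error as a sum of nonnegative terms, adapting an identity of Reiß and Wahl [7]. Their signs give optimality, their vanishing gives uniqueness, and their size gives stability.

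The proofs use elementary calculus and the diagonalization of a symmetric matrix. They invoke no lemma of [3] and no low-rank approximation or perturbation theorem. The individual devices are known, and our contribution is the shorter route through them. Appendix A gives the attributions and compares the two proofs.

## 2. Mathematical setup

We use the setting of [3]. Contexts $X$ have law $\mu$, the vocabulary has size $n\ge2$, and logits lie in $G=\{z\in\mathbb R^n:\mathbf 1^\top z=0\}$. Write $p(z)=\operatorname{softmax}(z)$. The teacher is a map $\eta_*\in L_2(\mu;G)$, and the next token $Y$ has conditional law $p(\eta_*(X))$.

The dictionary is a map $\phi\in L_2(\mu;\mathbb R^m)$ with $\Sigma:=\mathbb E[\phi\phi^\top]\succ0$. Its whitened version $\widetilde\phi:=\Sigma^{-1/2}\phi$ satisfies $\mathbb E[\widetilde\phi\widetilde\phi^\top]=I$. Let $C\phi$ be the point nearest to $\eta_*$ in $L_2$ within the family

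$$\mathcal F=\{M\phi:M\in\mathbb R^{n\times m},\ \mathbf 1^\top M=0\},$$

and put

$$r:=\eta_*-C\phi,\qquad T:=C\Sigma^{1/2},\qquad \mathcal E(M):=\|(C-M)\Sigma^{1/2}\|_{\mathrm F}^2 .$$

A *student* is a matrix $M$ with $\mathbf 1^\top M=0$. It has *width $k$* if $\operatorname{rank}M\le k$. The student and Bayes risks are

$$\mathcal R(M):=\mathbb E[-\log p_Y(M\phi(X))],\qquad \mathcal R_*:=\mathbb E[-\log p_Y(\eta_*(X))].$$

The function $\log\sum_j e^{z_j}$ has gradient $p(z)$ and Hessian $H(z)=\operatorname{Diag}(p(z))-p(z)p(z)^\top$. For $B>0$, let $K_B:=\{z\in G:\|z\|_\infty\le B\}$ and define

$$m_B:=\min_{z\in K_B}\lambda_{\min}(H(z)|_G),\qquad M_B:=\max_{z\in K_B}\lambda_{\max}(H(z)|_G),\qquad \kappa_B:=\frac{M_B}{m_B}.$$

These are exactly the constants of [3]. Proposition 3.5 bounds them and shows that $m_B>0$. A student is *admissible* if $M\phi\in K_B$ almost surely. Unmarked norms are Euclidean.

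## 3. Final-layer spectral theory

We begin with the main theorem, which is Theorem 3.1 of [3], restated there as Theorem E.1.

**Theorem 3.1 (Bounded-logit reduction).** *If $\eta_*\in K_B$ almost surely and $M$ is an admissible student of any width, then*

$$\frac{m_B}{2}\Big(\|r\|_{L_2}^2+\mathcal E(M)\Big)\ \le\ \mathcal R(M)-\mathcal R_*\ \le\ \frac{M_B}{2}\Big(\|r\|_{L_2}^2+\mathcal E(M)\Big).$$

Appendix B.1 contains the entire proof. The student enters both bounds only through $\mathcal E(M)$, so we next minimize this quantity.

Let $v_1,\dots,v_m$ be any orthonormal eigenbasis of $T^\top T$, with eigenvalues $s_1^2\ge\dots\ge s_m^2$ and $s_i\ge0$. Set $s_{m+1}:=0$. Fix $1\le k\le\operatorname{rank}T$, and define

$$P_*:=\sum_{i\le k}v_iv_i^\top,\qquad E_*:=\sum_{i>k}s_i^2,\qquad M_k:=TP_*\Sigma^{-1/2}.$$

In SVD notation, $M_k=U_k\operatorname{Diag}(s_1,\dots,s_k)V_k^\top\Sigma^{-1/2}$. The other widths are trivial: for $k=0$ the only student is $0$, and for $k>\operatorname{rank}T$ the student $C$ has zero error.

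**Theorem 3.2 (Exact width-$k$ solution).** *The minimum of $\mathcal E$ over matrices of rank at most $k$ is $E_*$, and $M_k$ is a student attaining it. For every minimizer $M$, the row space of $M\Sigma^{1/2}$ is a top-$k$ right singular subspace of $T$. If $s_k>s_{k+1}$, then $M_k$ is the only minimizer.*

The proof is in Appendix C. Although the vectors $v_i$ depend on the dictionary coordinates, the functions $v_i^\top\widetilde\phi$ can be carried unchanged to any other basis.

**Theorem 3.3 (Basis invariance).** *For invertible $A$, put $\phi'=A\phi$ and $\Sigma'=A\Sigma A^\top$. Choose $C'$ with $C'\phi'=C\phi$, and set $T'=C'\Sigma'^{1/2}$ and $\widetilde\phi'=\Sigma'^{-1/2}\phi'$. Then $Q:=\Sigma'^{-1/2}A\Sigma^{1/2}$ is orthogonal, and*

$$T'=TQ^\top,\qquad (Qv)^\top\widetilde\phi'=v^\top\widetilde\phi\quad\text{for all }v\in\mathbb R^m.$$

*Hence $T$ and $T'$ share their singular values, $Q$ maps top-$k$ right singular subspaces of $T$ to those of $T'$, and corresponding subspaces define the same space of scalar functions.*

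We now return from the surrogate to cross-entropy itself.

**Theorem 3.4 (Subspace recovery from cross-entropy).** *Suppose that $\eta_*\in K_B$ almost surely, that $M_k$ is admissible, and that $g:=s_k^2-s_{k+1}^2>0$. Let $M$ be an admissible width-$k$ student with $\mathcal R(M)\le\mathcal R(M_k)$. The orthogonal projector $P$ onto the row space of $M\Sigma^{1/2}$ satisfies*

$$\|P-P_*\|_{\mathrm F}^2\le\frac{2(\kappa_B-1)\big(E_*+\|r\|_{L_2}^2\big)}{g}.$$

Appendix D proves both theorems. Taking $r=0$ and letting $M$ minimize the risk among admissible width-$k$ students recovers Theorem H.2 of [3], with the same constant. The bound is most useful when $\kappa_B$ is near one, which the next estimate guarantees for small $B$.

**Proposition 3.5 (Explicit curvature constants).** *For all $n\ge2$ and $B>0$,*

$$\frac{e^{-B}}{n\cosh B}\le m_B\le M_B\le\min\Big\{1,\frac{e^B}{n}\Big\},\qquad\text{and hence}\qquad \kappa_B\le e^{2B}\cosh B .$$

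Appendix B.2 proves these estimates and checks that they imply those of [3, Proposition D.5]. The bound on $\kappa_B$ given there is $1+(n-1)e^{2B}$, which always exceeds $n$. The bound above tends to one as $B\to0$, uniformly in $n$, although it still grows exponentially in $B$.

## 4. Conclusion

The reduction from bounded-logit cross-entropy to low-rank approximation needs only a monotone function and a completed square. One further identity determines the optimal subspace and controls the distance to it. This recovers the bounded-logit reduction of [3], together with its optimality, invariance, and recovery theorems, with no loss in hypotheses or constants. We do not revisit that paper's middle-layer, dynamical, or empirical results.

## Impact Statement

This work simplifies the proof of an existing theorem. It introduces no models or data, and its intended benefit is to make the result easier to check and teach.

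## A. Extended related work

**The original argument.** The setting, Theorems 3.1–3.3, and the case $r=0$ of Theorem 3.4 for risk minimizers are due to Lee [3]. That paper contains the only earlier complete proof known to us. Table 1 records what replaces each part.

*Table 1. Ingredients of the two proofs.*

| Conclusion | Argument in [3] | Argument here |
|---|---|---|
| Loss is comparable to squared logit error | Passage to KL, KL–Bregman identity (Lemma D.3), integral remainder (Lemma D.4) | One monotone function |
| Squared error equals $\lVert r\rVert_{L_2}^2+\mathcal E(M)$ | Orthogonality of the residual, Pythagoras, trace calculation | Completed square (2) |
| Basis invariance | Separate derivation of $C'A=C$ | Formula (3), already obtained from (2) |
| Width-$k$ optimum | Row-space reduction, then extreme points of a polytope | Identity (4) |
| Subspace stability | A second spectral computation and a projector-distance computation | Identity (4) again |

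**Softmax comparisons.** Nielsen et al. [4, Section 3.1] compare KL divergence with squared logit distance under a probability floor $\tau$, with constants $\tau/(4\log^2\tau)$ and $1/2$. Conangla Planes [5, Theorem 3.1] proves global bounds that pass from quadratic to linear growth and applies them to weighted low-rank approximation. Chen et al. [6, Proposition B.1] bound sketched softmax risk from above by squared logit error. The last two proofs use the Bregman integral representation, as [3] does. None of these three statements supplies the constants $m_B$ and $M_B$.

**Strong convexity and least squares.** Subtracting a quadratic is the textbook way to express strong convexity and smoothness. Inequality (1) below is an instance of the resulting standard bounds [9, Section 9.1.2]. Completing the square around a cross-moment is likewise standard in reduced-rank regression [1]. The variance formula used for Proposition 3.5 appears in [3, Proposition D.5]. Our sharper estimate keeps the factor $\max_i p_i$ and uses the zero-sum condition to bound the softmax denominator.

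**Spectral projectors.** Theorem 3.2 is the Eckart–Young theorem [2] in whitened coordinates. Vu and Lei [8, Lemma 4.2] bound projector distance by excess reconstruction error divided by the spectral gap. The idea of subtracting a threshold from the eigenvalues to obtain an exact expression is taken from Reiß and Wahl [7, Lemma 2.6]. Lemma C.1 adds two terms to their identity, one for deficient rank and one for error within the row space. We prove it in full.

**Position of this work.** For Theorem 3.1, the underlying reason is the same as in [3], namely bounded softmax curvature. Remark B.1 shows that this is unavoidable, because the theorem implies those curvature bounds. The saving lies in removing the constructions between the curvature bounds and the conclusion. For the spectral results, the saving is that one identity replaces the separate optimality and stability arguments.

## B. From cross-entropy to matrix approximation

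### B.1. Proof of Theorem 3.1

*Step 1: subtract a parabola.* Fix a context $x$ for which $u:=\eta_*(x)$ and $u+d:=M\phi(x)$ both lie in $K_B$. At this context, the expected loss of logits $z$ is

$$\ell(z)=\log\textstyle\sum_j e^{z_j}-\langle p(u),z\rangle .$$

For a constant $c$ and $t\in[0,1]$, put $f(t):=\ell(u+td)-\frac c2t^2\|d\|^2$. Then

$$f'(0)=\langle p(u)-p(u),d\rangle=0,\qquad f''(t)=d^\top H(u+td)\,d-c\|d\|^2 .$$

Here $d\in G$, and $u+td\in K_B$ by convexity of $K_B$. For $c=m_B$ we therefore have $f''\ge0$, so $f$ is nondecreasing. For $c=M_B$ we have $f''\le0$, so $f$ is nonincreasing. Comparing $f(1)$ with $f(0)$ gives

$$\frac{m_B}2\|d\|^2\le\ell(u+d)-\ell(u)\le\frac{M_B}2\|d\|^2. \tag{1}$$

The losses are bounded, and the middle expression averages over contexts to $\mathcal R(M)-\mathcal R_*$. It remains to compute $\mathbb E\|d\|^2$.

*Step 2: complete the square.* Let $S:=\mathbb E[\eta_*\widetilde\phi^\top]$. Since $\mathbb E[\widetilde\phi\widetilde\phi^\top]=I$, every $N\in\mathbb R^{n\times m}$ satisfies

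$$\begin{aligned}\mathbb E\|\eta_*-N\widetilde\phi\|^2&=\mathbb E\|\eta_*\|^2-2\langle S,N\rangle_{\mathrm F}+\|N\|_{\mathrm F}^2\\&=\big(\mathbb E\|\eta_*\|^2-\|S\|_{\mathrm F}^2\big)+\|S-N\|_{\mathrm F}^2 .\end{aligned} \tag{2}$$

The unique minimizer is $N=S$, and $S\widetilde\phi\in\mathcal F$ because $\mathbf 1^\top S=0$. By definition, the nearest point of $\mathcal F$ is $C\phi=T\widetilde\phi$. Hence

$$T=S=\mathbb E[\eta_*\widetilde\phi^\top], \tag{3}$$

and the bracket in (2) is the minimum value $\|r\|_{L_2}^2$. Taking $N=M\Sigma^{1/2}$ gives $\mathbb E\|d\|^2=\|r\|_{L_2}^2+\mathcal E(M)$. Averaging (1) proves the theorem. $\square$

*Remark B.1 (The curvature step is necessary).* Take a single context, $m=1$, $\phi=1$, $\eta_*=u$, and $M=u+d$. Theorem 3.1 then says exactly (1), so every proof of the theorem also proves (1). Suppose that (1) held with constants $a,b$ in place of $m_B,M_B$. For $u\in G$ with $\|u\|_\infty<B$ and any $d\in G$, replace $d$ by $td$, divide by $t^2/2$, and let $t\to0$. This gives $a\|d\|^2\le d^\top H(u)d\le b\|d\|^2$, which extends to all $u\in K_B$ by continuity. Thus $a\le m_B$ and $b\ge M_B$, so neither constant can be improved.

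### B.2. Proof of Proposition 3.5

Let $z\in K_B$, $p=p(z)$, and $d\in G$. The quantity $d^\top H(z)d$ is the variance of the coordinates of $d$ under $p$, and their unweighted mean is zero. Thus

$$d^\top H(z)d=\min_{a\in\mathbb R}\sum_ip_i(d_i-a)^2,\qquad \|d\|^2=\min_{a\in\mathbb R}\sum_i(d_i-a)^2 .$$

It follows that $(\min_ip_i)\|d\|^2\le d^\top H(z)d\le(\max_ip_i)\|d\|^2$.

On $[-B,B]$, the exponential lies between its tangent at zero and its chord:

$$1+t\le e^t\le\cosh B+\frac{\sinh B}{B}\,t .$$

Summing over $t=z_1,\dots,z_n$ cancels the linear terms and gives $n\le\sum_je^{z_j}\le n\cosh B$. Therefore $e^{-B}/(n\cosh B)\le p_i\le\min\{1,e^B/n\}$ for every $i$, which proves the proposition. $\square$

To compare with [3], note that

$$1+(n-1)e^{2B}-ne^B\cosh B=\tfrac12(n-2)(e^{2B}-1)\ge0 .$$

Hence $m_B\ge1/(1+(n-1)e^{2B})$. Together with $M_B\le1$, this gives all the estimates of [3, Proposition D.5].

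## C. One identity for the width-$k$ problem

**Lemma C.1 (Excess-error identity).** *Let $\operatorname{rank}M\le k$, put $N=M\Sigma^{1/2}$, and let $P$ be the orthogonal projector onto the row space of $N$. For every $\lambda\in[s_{k+1}^2,s_k^2]$,*

$$\mathcal E(M)-E_*=\|TP-N\|_{\mathrm F}^2+\lambda\,(k-\operatorname{rank}M)+\sum_{i=1}^m|s_i^2-\lambda|\,\|(P-P_*)v_i\|^2 . \tag{4}$$

*Proof.* Split each row of $T-N$ along $P$ and $I-P$. Since $NP=N$,

$$\mathcal E(M)=\|TP-N\|_{\mathrm F}^2+\|T(I-P)\|_{\mathrm F}^2 .$$

Put $\delta_i:=\mathbf 1_{\{i\le k\}}-\|Pv_i\|^2$, so that $\sum_i\delta_i=k-\operatorname{tr}P=k-\operatorname{rank}M$. Using $T^\top T=\sum_is_i^2v_iv_i^\top$, we obtain

$$\|T(I-P)\|_{\mathrm F}^2=\sum_is_i^2\big(1-\|Pv_i\|^2\big)=E_*+\lambda\sum_i\delta_i+\sum_i(s_i^2-\lambda)\delta_i .$$

For $i\le k$, we have $s_i^2\ge\lambda$ and $\delta_i=\|(I-P)v_i\|^2=\|(P-P_*)v_i\|^2$. For $i>k$, we have $s_i^2\le\lambda$ and $\delta_i=-\|(P-P_*)v_i\|^2$. The last sum is therefore the one in (4). $\square$

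*Proof of Theorem 3.2.* Every term on the right of (4) is nonnegative. All of them vanish at $M_k$, which has rank $k$, $P=P_*$, and $N=TP_*$. Also $\mathbf 1^\top M_k=0$ because $\mathbf 1^\top T=0$. So $M_k$ is a student, and it attains the minimum $E_*$.

At any minimizer, all the terms vanish for $\lambda=s_k^2>0$. The range of $P$ then has dimension $k$, contains each $v_i$ with $s_i>s_k$, and is orthogonal to each $v_i$ with $s_i<s_k$. It is thus a top-$k$ right singular subspace. If $s_k>s_{k+1}$, this forces $P=P_*$, and the vanishing of the first term gives $M=M_k$. $\square$

## D. Invariance and recovery of the selected subspace

*Proof of Theorem 3.3.* By definition, $\widetilde\phi'=Q\widetilde\phi$. Both vectors have second moment $I$, so $QQ^\top=I$, and hence $(Qv)^\top\widetilde\phi'=v^\top\widetilde\phi$. The two dictionaries generate the same family $\mathcal F$. Formula (3), whose proof did not use bounded logits, therefore applies to each:

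$$T'=\mathbb E[\eta_*(Q\widetilde\phi)^\top]=TQ^\top .$$

Finally, $T'^\top T'=Q(T^\top T)Q^\top$ has eigenvectors $Qv_i$ with eigenvalues $s_i^2$. $\square$

*Proof of Theorem 3.4.* Apply the lower bound of Theorem 3.1 to $M$ and the upper bound to $M_k$. Since $\mathcal R(M)\le\mathcal R(M_k)$,

$$\|r\|_{L_2}^2+\mathcal E(M)\le\kappa_B\big(\|r\|_{L_2}^2+E_*\big).$$

In (4), take $\lambda=(s_k^2+s_{k+1}^2)/2$, so that $|s_i^2-\lambda|\ge g/2$ for every $i$. Because the $v_i$ form an orthonormal basis,

$$\frac g2\|P-P_*\|_{\mathrm F}^2\le\mathcal E(M)-E_*\le(\kappa_B-1)\big(\|r\|_{L_2}^2+E_*\big).$$

Dividing by $g/2$ finishes the proof. $\square$
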